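# A Sharp Identifiability Threshold for Factor-Bounded Nonnegative Matrix Factorization with Random Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower and upper bounds on both factors have been proposed as a remedy for the ambiguity of Nonnegative Matrix Factorization (NMF). We determine how much ambiguity they leave when the data matrix is a product of two dense random factors. The inner dimension $r$ is known, and the factor entries are independent and range over exactly the prescribed intervals.

For $n\times n$ data and uniform entries, the following holds with high probability. Once $n$ is a large multiple of $r$, every exact bounded factorization recovers, with error $O(r/n)$, each true component or its *negative*, that is, its reflection in the midpoints of the intervals. The negatives disappear at a sharp threshold. Let $n/r^{3/2}\to\gamma$. If $\gamma>\sqrt{\pi/2}$, every exact bounded factorization is asymptotically the true one. If $\gamma<\sqrt{\pi/2}$, some exact bounded factorization contains a negative.

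We also find the sharp threshold for rectangular data with comparable sides and for symmetric entry laws with power-law behavior at the bounds. For asymmetric laws of this kind we find its exponent. By comparison, classical NMF with factors uniform on $[0,1]$ needs $n$ of order $r^2$, up to logarithms.

**Additional Key Words and Phrases:** Nonnegative matrix factorization, bounded factors, identifiability, phase transition

## 1 INTRODUCTION

**Nonnegative Matrix Factorization (NMF)** describes a data matrix $X\in\mathbb R_+^{m\times n}$ by a feature matrix $F\in\mathbb R_+^{m\times r}$ and a membership matrix $G\in\mathbb R_+^{r\times n}$ with $X\approx FG$ [13]. The two factors are usually interpreted separately, so it matters whether $X$ determines them. Liu, Li, Zhu, Brand, and Wang [15] studied the factor-bounded problem

$$\min_{F,G}\ \|X-FG\|_F^2\quad\text{s.t.}\quad f_l\le F_{ia}\le f_u,\quad g_l\le G_{aj}\le g_u,\tag{1}$$

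where $0\le f_l<f_u$ and $0\le g_l<g_u$. They proved that alternating projected gradient descent converges to a critical point. Their purpose in imposing the bounds was to obtain stable, interpretable factors by curbing the ambiguity $(F,G)\mapsto(FA,A^{-1}G)$. A convergence theorem does not tell us whether this purpose is achieved, even at a global minimizer.

For classical NMF, uniqueness is known under separability and sufficient scattering [2, 9, 12], and it has been studied through rigidity and partial identifiability [5, 11]. Scattering conditions also give uniqueness for volume-based models [3, 8, 17] and for bounded simplex-structured factorization [21]. The closest work to ours is by Vu Thanh and Gillis [20]. They confine both factors to polytopes and obtain uniqueness up to a signed permutation under a scattering condition. Section 4.4.2 of [19] applies this to Equation (1).

These sufficient conditions need factor entries that are exactly zero or exactly on the boundary. They fail with probability one for the most common synthetic model, in which both factors have independent uniform entries. In that model a slight rescaling is always feasible, so the relevant question is whether *all* solutions are close to the truth.

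In this article, we answer that question for random factors. For uniform entries and $m=n$, our results hold with high probability and read as follows.

1. When $n\ge Cr$, the bounds exclude mixtures. Every solution recovers each true component or its negative with error $O(r/n)$. The conclusion is stable under small residuals (Theorem 1).
2. Negatives occur in exact solutions below $n=\sqrt{\pi/2}\,r^{3/2}$ and do not occur above it (Theorem 3). The exponent $3/2$ holds for every density bounded above and away from zero on the interval (Theorems 1 and 2).
3. When the lower bounds are zero and the upper bounds are dropped, mixtures survive until $n$ is of order $r^2$, up to logarithms (Theorem 4).

To our knowledge, Theorem 3 is the first sharp identifiability threshold for Equation (1). It concerns all solutions, including those far from the true factors.

## 2 FACTOR-BOUNDED NMF WITH RANDOM FACTORS

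After rescaling $F$ and $G$, we may assume that both intervals have length $2$. Their midpoints are $f_c,g_c\ge1$. The data matrix is

$$X=F^*G^*,\qquad F^*=f_c\mathbf 1\mathbf 1^T+U,\qquad (G^*)^T=g_c\mathbf 1\mathbf 1^T+V,$$

where the entries of $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ are independent copies of a random variable $\xi\in[-1,1]$. We put $N=\min(m,n)$ and $s^2=\operatorname{Var}\xi$. The entry means $\mu_F=f_c+\mathbb E\xi$ and $\mu_G=g_c+\mathbb E\xi$ are positive. We use two assumptions, with a fixed exponent $\alpha>0$.

**(A1)** There are $p_0,p_1>0$ such that $\mathbb P(\xi\ge1-t)$ and $\mathbb P(\xi\le-1+t)$ lie in $[p_0t^\alpha,p_1t^\alpha]$ for $0<t\le1$.

**(A2)** The law of $\xi$ is symmetric, and $\mathbb P(|\xi|\ge1-t)\sim pt^\alpha$ as $t\downarrow0$, for some $p>0$.

Assumption (A2) implies (A1). The uniform law satisfies (A2) with $\alpha=p=1$ and $s^2=1/3$.

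We write $\|\cdot\|$ for the Euclidean or spectral norm, $U_i$ for a row of $U$, and $U_{\cdot b}$ for a column. The positive constants $c,C$ may change between lines and depend only on the fixed parameters, never on $m,n,r$. **With high probability (w.h.p.)** means with probability tending to one as $r\to\infty$.

Component $a$ of $(F,G)$ is the pair $(f_a,g_a)$ formed by column $a$ of $F$ and column $a$ of $G^T$. Its *negative* is $(2f_c\mathbf 1-f_a,\,2g_c\mathbf 1-g_a)$. For an image feature, this is the photographic negative. A *solution* is a feasible pair with $FG=X$, or equivalently a global minimizer of Equation (1).

**Definition 1.** A pair $(F,G)$ is *$\varepsilon$-close with signs $\sigma\in\{\pm1\}^r$* if, for some permutation $\pi$ and every $a$,

$$\frac{\|f_a-f_c\mathbf 1-\sigma_aU_{\cdot\pi(a)}\|}{\sqrt m}+\frac{\|g_a-g_c\mathbf 1-\sigma_aV_{\cdot\pi(a)}\|}{\sqrt n}\le\varepsilon .$$

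It is *$\varepsilon$-correct* if this holds with all signs equal to $+1$.

Let $P_m=I-\mathbf 1\mathbf 1^T/m$, $\bar U=P_mU$, and $\tilde U=U-\mathbb EU$. Define $\bar V,\tilde V$ similarly. For $N\ge Cr$, standard subgaussian estimates [18] show that, with probability at least $1-Ce^{-r}$,

$$\text{the singular values of }\ \tilde U/\sqrt m,\ \ \bar U/\sqrt m,\ \ \tilde V/\sqrt n,\ \ \bar V/\sqrt n\ \text{ lie in }[c,C].\tag{2}$$

The true components and their negatives are then at mutual distances at least $c$. A solution containing a negative therefore has an error of constant order.

### 2.1 Replacing One Component

All our constructions use one identity. Suppose $X=fg^T+F_1G_1$. Let the scalars $\theta_0,\varphi_0$ and the vectors $w,v\in\mathbb R^{r-1}$ satisfy $\varphi_0\ne0$ and $\theta_0\varphi_0+v^Tw=1$. Put

$$f'=\theta_0f+F_1w,\qquad g'=\varphi_0g+G_1^Tv .$$

Then

$$X=f'g'^T+\big(F_1-\varphi_0^{-1}fv^T\big)\big(G_1-wg'^T\big).\tag{3}$$

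Indeed, the right side expands to $F_1G_1+\varphi_0^{-1}f\,[(\theta_0\varphi_0+v^Tw)g'^T-v^TG_1]=F_1G_1+fg^T$.

*Remark 1.* Here is the intuition for the threshold. The average of the true features is constant up to fluctuations of size $r^{-1/2}$, so a negative can be formed to that accuracy. The fluctuations threaten about $mr^{-\alpha/2}$ entries near the bounds, and $r$ coefficients are available to protect them. These counts balance at $m\asymp r^{1+\alpha/2}$.

*Remark 2.* The gradient of the objective vanishes at every solution. The solutions with negatives constructed below are therefore also fixed points of the algorithm in [15].

## 3 IDENTIFIABILITY ANALYSIS

We first show that the rows of $U$ are well spread in the cube. The argument uses the small-ball method [10] and is related to the random polytope inclusions of [14]. Here we need the leading constant to be exactly one.

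For $\theta\in\mathbb R^r$, let $\theta^\flat$ be $\theta$ with its entry of largest modulus replaced by zero. Ties are always broken by index.

**Proposition 1.** *Assume (A1). There are constants $K,c_0>0$ and an odd function $\ell:\mathbb R^r\to\mathbb R$ with the following property. If $0<t\le1$ and $mt^\alpha\ge Kr$, then with probability at least $1-Ce^{-r}$, for every $\theta$, at least $cmt^\alpha$ rows satisfy*

$$\langle U_i,\theta\rangle\ge\ell(\theta)+(1-t)\|\theta\|+c\|\theta^\flat\|.\tag{4}$$

*The function $\ell$ vanishes if $\mathbb E\xi=0$. In general, $\ell(\theta)=\mathbb E\xi\cdot\mathbf 1^T\theta^\flat$ whenever $\|\theta^\flat\|\le c_0\|\theta\|_\infty$.*

**Proof of Proposition 1.** For a unit vector $w$, the variable $Y=\langle\tilde U_i,w\rangle$ has mean zero, variance $s^2$, and bounded fourth moment. Hence $\mathbb EY_+=\frac12\mathbb E|Y|\ge c$. The Paley–Zygmund inequality gives a constant $c_0>0$ with

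$$\mathbb P\big(\langle\tilde U_i,w\rangle\ge c_0\|w\|\big)\ge c_0\quad\text{for all }w.\tag{5}$$

We also use the Vapnik–Chervonenkis (VC) inequality [18, Section 8.3], combined with bounded differences. For fixed $c_1>0$ and $k\ge C(c_1)r$ independent samples in $\mathbb R^r$, it says that, with probability at least $1-e^{-2r}$, every halfspace of probability at least $c_1$ contains at least $c_1k/2$ samples.

*Case I: $\|\theta^\flat\|\le c_0\|\theta\|_\infty$.* By Chernoff's inequality, each of the $2r$ sets $I_{b,\sigma}=\{i:\sigma U_{ib}\ge1-t\}$ has at least $p_0mt^\alpha/2$ elements, except with probability $e^{-2r}$. Condition on column $b$ and apply the VC inequality to the other coordinates of the rows in $I_{b,\sigma}$. Take a union bound over $(b,\sigma)$.

Now let $\theta_b$ be the entry of largest modulus and let $\sigma$ be its sign. By Equation (5), a constant fraction of $I_{b,\sigma}$ satisfies

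$$\langle U_i,\theta\rangle-\mathbb E\xi\cdot\mathbf 1^T\theta^\flat\ge(1-t)|\theta_b|+c_0\|\theta^\flat\|.$$

In this case $\|\theta\|\le|\theta_b|+\frac{c_0}2\|\theta^\flat\|$, so Equation (4) follows.

*Case II: $\|\theta^\flat\|>c_0\|\theta\|_\infty$.* By homogeneity, take $\|\theta\|=1$. Then $\|\theta\|_\infty\le q:=(1+c_0^2)^{-1/2}<1$. Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)(1-\varepsilon^2)\ge q(1+\varepsilon)$.

Write $\theta=\theta'+\theta''$, where $\theta'$ keeps the $k$ entries of largest modulus (all of them if $r\le k$) and $k$ is a large constant. Define $\ell(\theta)=\mathbb E\xi\cdot\mathbf 1^T\theta''$. With probability at least $(p_0\varepsilon^\alpha)^k$,

$$\langle U_i,\theta'\rangle\ge(1-\varepsilon)\|\theta'\|_1 .$$

This event is independent of $Y=\langle\tilde U_i,\theta''\rangle$. There are two possibilities.

- If $\|\theta''\|\le\varepsilon$, then $(1-\varepsilon)\|\theta'\|_1\ge(1-\varepsilon)\|\theta'\|^2/q\ge1+\varepsilon$, and $\mathbb P(Y\ge0)\ge c_0$.
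- If $\|\theta''\|>\varepsilon$, we use $\|\theta''\|_\infty\le k^{-1/2}$ and the Berry–Esseen theorem. For a standard normal $Z$, they give $\mathbb P(Y\ge2)\ge\mathbb P(Z\ge2/(s\varepsilon))-C/(\varepsilon\sqrt k)\ge c$.

In both situations, the halfspace $\langle U_i,\theta\rangle\ge\ell(\theta)+1+\varepsilon$ has probability at least $c$. The VC inequality, applied to all $m$ rows, gives Equation (4). □

**Theorem 1 (Identifiability up to negatives).** *Assume (A1), $N\ge Cr$, and $0\le\eta\le c$. Put*

$$t=(r/N)^{1/\alpha}+\eta^{2/(2+\alpha)}.$$

*With probability at least $1-Ce^{-r}$, every feasible pair with $\|FG-X\|\le\eta\sqrt{mn}$ has the following properties.*

*(P1) It is $Ct$-close with some signs.*

*(P2) If $t\le c/\sqrt r$, it is $Ct$-correct.*

**Proof of Theorem 1.** Enlarge $t$ by a constant factor so that Proposition 1 applies to $U$ and $V$, and assume Equation (2).

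(P1) Define

$$A=\bar U^\dagger P_mF,\qquad B=\bar V^\dagger P_nG^T,\qquad\Delta=P_mF-\bar UA.$$

Let $\theta_a,\varphi_a,\Delta_a$ be their columns. Feasibility gives $\|P_mf_a\|\le\sqrt m$ and $\|P_ng_a\|\le\sqrt n$, so $\|\theta_a\|,\|\varphi_a\|\le C$.

We have $P_mFGP_n=\bar U\bar V^T+E$ with $\|E\|\le\eta\sqrt{mn}$. Multiply on the right by $(\bar V^\dagger)^T$, and on the left by either $\bar U^\dagger$ or $I-\bar U\bar U^\dagger$. With $Q=AB^T$, this gives

$$\|Q-I\|\le C\eta,\qquad\|\Delta B^T\|\le C\eta\sqrt m .$$

In particular, $A$ and $B$ are invertible and $B^{-T}e_a=Q^{-1}\theta_a$. Therefore

$$\big|\langle\theta_a,\varphi_b\rangle-\mathbb 1_{\{a=b\}}\big|\le C\eta,\qquad\|\Delta_a\|=\|\Delta B^TQ^{-1}\theta_a\|\le C\eta\sqrt m .\tag{6}$$

For some scalar $z_a$, we have $f_a-f_c\mathbf 1=U\theta_a+z_a\mathbf 1+\Delta_a$, and this vector lies in $[-1,1]^m$. Any set of $cmt^\alpha$ rows contains one with $|\Delta_{ia}|\le C\eta t^{-\alpha/2}\le Ct$. Applying Proposition 1 to $\theta_a$ and to $-\theta_a$ thus yields

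$$\|\theta_a\|+c\|\theta_a^\flat\|+|z_a+\ell(\theta_a)|\le1+Ct .$$

The analogous inequality holds for $\varphi_a$.

As in proofs based on sufficient scattering [9, 20], these norm bounds are forced to be nearly tight. Indeed, Equation (6) gives $\|\theta_a\|\|\varphi_a\|\ge1-Ct$. Hence there are a sign $\sigma_a$ and an index $\pi(a)$ with

$$\|\theta_a-\sigma_ae_{\pi(a)}\|+|z_a+\ell(\theta_a)|\le Ct .\tag{7}$$

Likewise, $\varphi_a$ is within $Ct$ of a signed coordinate vector. By Equation (6), it is the same vector, and $\pi$ is a permutation. With $b=\pi(a)$,

$$f_a-f_c\mathbf 1-\sigma_aU_{\cdot b}=\big((\theta_a)_b-\sigma_a\big)U_{\cdot b}+\tilde U\theta_a^\flat+\big(z_a+\ell(\theta_a)\big)\mathbf 1+\Delta_a .$$

Each term has norm at most $Ct\sqrt m$. The same argument applies to $g_a$.

(P2) Put $\bar g=G\mathbf 1/n$ and $\bar g^*=G^*\mathbf 1/n$. Applying $\bar U^\dagger P_m$ to $(FG-X)\mathbf 1/n$ gives $\|A\bar g-\bar g^*\|\le C\eta$. Row $a$ of $A^{-1}$ is $\varphi_a^TQ^{-1}$, which is within $Ct$ of $\sigma_ae_{\pi(a)}^T$. Since $\|\bar g^*\|\le C\sqrt r$,

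$$0\le\bar g_a=\sigma_a\bar g^*_{\pi(a)}+O(t\sqrt r).$$

By Hoeffding's inequality, all entries of $\bar g^*$ exceed $\mu_G/2$, except with probability $Ce^{-r}$. Thus $\sigma_a=1$ when $t\sqrt r$ is small. □

*Remark 3.* Theorem 1 covers noisy data $X+\Xi$. Suppose a feasible pair fits these data at least as well as the truth does. Then $D=FG-X$ has rank at most $2r$ and $\|D\|_F^2\le2\langle\Xi,D\rangle$, so $\|D\|\le2\sqrt{2r}\|\Xi\|$. For independent Gaussian noise of variance $\varsigma^2$, one can take $\eta=C\varsigma\sqrt{r/N}$.

To construct other solutions, we need room at the bounds. The next proposition moves both factors inward at once without changing their product. Its correction is a version of the Hebbian storage rule [7].

**Proposition 2.** *Assume (A1), and let $m,n$ be bounded by a fixed power of $r$. Suppose*

$$0<\delta\le r^{-1/2}\log r,\qquad\max(m,n)\,\delta^\alpha\le r/\log^8r .$$

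*W.h.p. there is an invertible $M=I+H$ with the following properties.*

*(i) Every entry of $F^*M$ and $M^{-1}G^*$ lies inside its interval, at distance at least $\delta$ from both endpoints, and differs from the true entry by at most $3\delta$.*

*(ii) Every row and column of $H$ has $\ell_1$-norm $o(1)$, and the entries of $H\mathbf 1$ and $H^T\mathbf 1$ are $o(\delta)$.*

**Proof of Proposition 2.** Put $k=r/\log^8r$, and define

$$\chi(x)=\operatorname{sign}(x)\mathbb 1_{\{|x|\ge1-2\delta\}},\qquad Y_{ib}=\chi(U_{ib})-\mathbb E\chi(\xi).$$

Both $|\mathbb E\chi(\xi)|$ and $\mathbb EY_{ib}^2$ are at most $C\delta^\alpha$. By the Bernstein and Markov inequalities, w.h.p. all columns of $Y$ have norm at most $C\sqrt k$, and $\|Y\mathbf 1\|\le\sqrt{rk}\log r$. Define

$$E_{ab}=-\frac{2\delta}{s^2r}\sum_j\tilde U_{ja}Y_{jb}\quad(a\ne b),\qquad E_{bb}=0 .$$

We repeatedly use Hoeffding's inequality in the following form. A linear combination of independent, centered, bounded variables, with a coefficient vector $h$ independent of them, has modulus at most $\|h\|\log r$, except with probability $2e^{-c\log^2r}$. This allows union bounds over polynomially many sums.

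Conditioning on column $b$ gives

$$|E_{ab}|\le\frac{C\delta}{\sqrt r\log^3r},\qquad|(E^T\mathbf 1)_b|\le\frac{C\delta}{\log^3r}.\tag{8}$$

For $(E\mathbf 1)_a$, the coefficient vector $Y\mathbf 1-Y_{\cdot a}$ is independent of column $a$. Hence $|(E\mathbf 1)_a|\le C\delta/\log^2r$. Next,

$$(\tilde UE)_{ib}=-\frac{2\delta}{s^2r}\Big[Y_{ib}\sum_{a\ne b}\tilde U_{ia}^2+\sum_{a\ne b}\tilde U_{ia}\sum_{j\ne i}\tilde U_{ja}Y_{jb}\Big].$$

The sum of squares is $(1+o(1))s^2r$, uniformly in $i,b$. The inner sums over $j$ are independent of row $i$ and are at most $C\sqrt k\log r$ in modulus. The double sum is therefore at most $C\sqrt{rk}\log^2r=o(r)$.

Since $E$ is independent of $V$, Equation (8) also shows that the entries of $E\tilde V^T$ are $o(\delta)$. Adding the contributions of the means $\mu_F,\mu_G$, we obtain, entrywise,

$$F^*E=-2\delta\chi(U)+o(\delta),\qquad EG^*=o(\delta).$$

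Construct $E'$ from $V$ in the same way, and set $H=E-E'^T$. The preceding bounds give (ii). A Neumann series shows that $M$ is invertible and that the rows of $M^{-1}-I$ have $\ell_1$-norm $o(1)$. Consequently,

$$F^*M=F^*-2\delta\chi(U)+o(\delta),\qquad M^{-1}G^*=G^*-M^{-1}HG^*=G^*-2\delta\chi(V)^T+o(\delta).$$

Entries within $2\delta$ of an endpoint move inward by $2\delta+o(\delta)$. All others move by $o(\delta)$. This proves (i). □

*Remark 4.* The pair in Proposition 2 remains a solution after rescaling by $1+c\delta$. Thus the noiseless error $(r/n)^{1/\alpha}$ in Theorem 1 is optimal up to logarithms when $m=n\ge r^{1+\alpha/2}$ and $n$ is polynomial in $r$.

Theorem 1 excludes negatives from solutions when $N\ge Cr^{1+\alpha/2}$. This exponent is optimal for every law satisfying (A1).

**Theorem 2 (Persistence of negatives).** *Assume (A1) and $Cr\le m,n\le r^{1+\alpha/2}/\log^{8+\alpha}r$. W.h.p. there is a solution that is $o(1)$-close with exactly one sign equal to $-1$.*

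**Proof of Theorem 2.** Apply Proposition 2 with $\delta=r^{-1/2}\log r$, and put $F^\circ=F^*M$ and $G^\circ=M^{-1}G^*$.

By Hoeffding's inequality, the row means of $F^*$ are $\mu_F+o(\delta)$ and the column means of $G^*$ are $\mu_G+o(\delta)$. By (ii), the same holds for $F^\circ=F^*+F^*H$ and $G^\circ=G^*-HG^\circ$.

Apply Equation (3) to the first component $(f,g)$ of $(F^\circ,G^\circ)$, with

$$\theta_0=-1,\qquad w=\frac{2f_c}{\mu_Fr}\mathbf 1,\qquad v=\frac{2g_c}{\mu_Gr}\mathbf 1,\qquad\varphi_0=-1+v^Tw=-1+O(1/r).$$

Entrywise, $f'=2f_c\mathbf 1-f+o(\delta)$ and $g'=2g_c\mathbf 1-g+o(\delta)$. The other components change by $O(1/r)=o(\delta)$. The margin $\delta$ absorbs all these errors. □

We now locate the transition exactly.

**Definition 2.** Under (A2), for $\gamma>0$, let $d\nu_\gamma(x)=\gamma p\alpha x^{\alpha-1}dx$ on $(0,\infty)$. For a standard normal $Z$, set

$$\Psi(\gamma,\tau)=\min_{u>0}\Big\{4s^2u^2+\int_0^\infty\mathbb E\big(Z+u(\tau-x)\big)_+^2\,d\nu_\gamma(x)\Big\}.\tag{9}$$

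Let $\tau(\gamma)$ be the unique real solution of $\Psi(\gamma,\tau)=1$.

This is well defined. The expression in braces is continuous and strictly increasing in $\tau$. It tends to infinity as $u\to0$ or $u\to\infty$, locally uniformly in $\tau$. Hence the minimum is attained, and $\Psi$ is continuous and strictly increasing in $\tau$. Fixing an arbitrarily small $u$ shows that $\Psi\to0$ as $\tau\to-\infty$. For $\tau>0$, we have $\Psi\ge\gamma p\tau^\alpha/2$.

**Theorem 3 (Sharp threshold).** *Assume (A2). Let $r\to\infty$ with $m/r^{1+\alpha/2}\to\gamma_1$ and $n/r^{1+\alpha/2}\to\gamma_2$, where $\gamma_1,\gamma_2\in(0,\infty)$.*

*(P1) If $\tau(\gamma_1)+\tau(\gamma_2)<0$, then w.h.p. every solution is $C/\sqrt r$-correct.*

*(P2) If $\tau(\gamma_1)+\tau(\gamma_2)>0$, then w.h.p. some solution is $C/\sqrt r$-close with exactly one sign equal to $-1$.*

*(P3) If $\gamma_1=\gamma_2=\gamma$, these cases are $\gamma>\gamma_*$ and $\gamma<\gamma_*$, respectively, where*

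$$\gamma_*=\frac{\alpha+1}{p\,\mathbb EZ_+^{\alpha+2}}\left(\frac{\alpha}{4s^2(\alpha+2)}\right)^{\alpha/2}.\tag{10}$$

**Proof of Theorem 3.** The number $\tau(\gamma)/\sqrt r$ will measure how much a reflected column can be stretched while remaining feasible. Stretching a component in one factor shrinks it in the other, which explains the sum in the theorem.

For one column, we obtain a storage problem of the kind studied by Gardner [4]. We analyze it by Gaussian width calculations in the manner of [1, 6], using the following universality theorem.

**Lemma 1 (Oymak and Tropp [16, Theorem 9.1]).** *Fix $L,\varepsilon>0$. Let $\Phi$ be a $d\times D$ matrix, where $d\le D\le d\log^Ld$. Suppose its entries are independent and symmetric, with variance one and modulus at most $L$. For a nonempty closed subset $T$ of the unit ball, put*

$$\mathcal E(T)=\mathbb E\min_{h\in T}\big(\sqrt d\,\|h\|-\langle\mathbf Z,h\rangle\big),$$

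*where $\mathbf Z$ is a standard normal vector. For $d\ge d_0(L,\varepsilon)$:*

*(a) $\min_{h\in T}\|\Phi h\|\ge\mathcal E(T)_+-\varepsilon\sqrt d$ with probability at least $1-\exp(-d^{1/3})$;*

*(b) if $T$ is convex, $\min_{h\in T}\|\Phi h\|\le\mathcal E(T)_++\varepsilon\sqrt d$ with probability at least $1-d^{-2}$.*

This is a weakened form of the cited theorem. That theorem compares the mean of the squared minimum with $\mathcal E(T)_+^2$, with error $O((d+D)^\kappa)$ for an absolute $\kappa<1$, and gives concentration on the scale $\sqrt{d+D}$.

*The problem for one column.* Suppose $m/r^{1+\alpha/2}\to\gamma$, and fix a column $b$. Define

$$\beta_i=\operatorname{sign}(U_{ib}),\qquad x_i=\sqrt r\,(1-|U_{ib}|),\qquad W_i=-\beta_i(U_{ia})_{a\ne b},\qquad J=\{i:x_i\le\log r\},$$

with $\operatorname{sign}(0)=1$. Given column $b$, the entries of $W$ are independent copies of $\xi$.

Let $\theta$ have entry $\theta_b=-1-\tau/\sqrt r$ and remaining entries $y/\sqrt r$, where $y\in\mathbb R^{r-1}$. Put $\zeta=\sqrt r\,f_c(\mathbf 1^T\theta-1)$. Substitution gives

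$$-\beta_i\big((F^*\theta)_i-f_c\big)=1+\frac{\langle W_i,y\rangle-x_i+\tau|U_{ib}|-\beta_i\zeta}{\sqrt r},\qquad\mathbf 1^Ty=2\sqrt r+\tau+\frac\zeta{f_c}.\tag{11}$$

By (A2), $(m/r)\mathbb P(x_i\le x)$ converges to $\gamma px^\alpha$ and is at most $Cx^\alpha$. Fix finitely many continuous functions $\phi$ with $|\phi(x)|\le Ce^{-x}$. Bernstein's inequality shows that, with probability $1-o(1/r)$,

$$|J|\asymp r\log^\alpha r,\qquad\sum_{i\in J}\phi(x_i)=r\int\phi\,d\nu_\gamma+o(r),\qquad\Big|\sum_{i\in J}\beta_i\phi(x_i)\Big|\le r^{2/3}.\tag{12}$$

In the next two proofs, we condition on a column satisfying Equation (12) for the functions that occur. The vectors $x,\beta,\lambda$ are indexed by $J$. We use the matrix

$$\Phi=\big[\,s^{-1}W_J^T,\ -\mathbf 1\,\big].$$

Multiplying its rows by independent random signs preserves $\|\Phi h\|$ and makes all its entries independent and symmetric. Lemma 1 therefore applies. We write $h=(\lambda,\omega)$ and $\mathbf Z=((Z_i)_{i\in J},Z_0)$.

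**Lemma 2.** *Fix $\tau_1>\tau(\gamma)$ and $R>0$. With probability $1-o(1/r)$, no pair $(y,\zeta)$ satisfies*

$$\|y\|,\ |\zeta|,\ |\mathbf 1^Ty-2\sqrt r|\le R,\qquad\langle W_i,y\rangle\le x_i-\tau_1+\beta_i\zeta\quad(i\in J).$$

*Proof.* Choose $\tau_0\in(\tau(\gamma),\tau_1)$. Let $u$ attain the minimum in $\Psi_0:=\Psi(\gamma,\tau_0)>1$, and put $\phi_1(x)=\mathbb E(Z+u(\tau_0-x))_+$. The first-order condition in Equation (9) is

$$\int(x-\tau_0)\phi_1(x)\,d\nu_\gamma(x)=4s^2u .$$

Consider the vector $\hat h=(\hat\lambda,\hat\omega)$ with

$$\hat\lambda_i=\big(Z_i+u(\tau_0-x_i)\big)_+,\qquad\hat\omega=2su\sqrt r .$$

The sums below have conditional variance $O(|J|\log^2r)$. Equation (12) and Chebyshev's inequality therefore give, with probability tending to one over $\mathbf Z$,

$$\|\hat h\|^2=r\Psi_0+o(r),\qquad\langle\hat\lambda,x-\tau_0\mathbf 1\rangle=4s^2ur+o(r),\qquad\mathbf 1^T\hat\lambda\ge cr,\qquad|\langle\hat\lambda,\beta\rangle|\le2r^{2/3}.$$

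It follows that

$$\langle\mathbf Z,\hat h\rangle=\|\hat\lambda\|^2+u\langle\hat\lambda,x-\tau_0\mathbf 1\rangle+Z_0\hat\omega=r\Psi_0+o(r).$$

Since $2s\hat\omega\sqrt r=4s^2ur$ and $\tau_1>\tau_0$, there is a constant $c_1>0$ such that $\hat h/\|\hat h\|$ belongs to the closed convex set

$$T=\Big\{(\lambda,\omega):\ \|(\lambda,\omega)\|\le1,\ \ \lambda\ge0,\ \ \langle\lambda,x-\tau_1\mathbf 1\rangle\le(2s\omega-c_1)\sqrt r,\ \ |\langle\lambda,\beta\rangle|\le r^{1/4}\Big\}.$$

Thus, with probability tending to one, the minimum defining $\mathcal E(T)$ is at most $(1-\sqrt{\Psi_0}+o(1))\sqrt r$. This minimum is $1$-Lipschitz in $\mathbf Z$, so its mean is within $O(1)$ of its median. Hence $\mathcal E(T)\le0$ for large $r$.

Take $\varepsilon=c_1/(2R)$. By Lemma 1(b), with probability $1-o(1/r)$, some $(\lambda,\omega)\in T$ satisfies $\|W_J^T\lambda-s\omega\mathbf 1\|\le\varepsilon\sqrt r$. A pair $(y,\zeta)$ as in the statement would then give

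$$2s\omega\sqrt r-R-\varepsilon R\sqrt r\ \le\ \langle\lambda,W_Jy\rangle\ \le\ (2s\omega-c_1)\sqrt r+Rr^{1/4}.$$

This is impossible for large $r$. □

The converse needs an additional property. The coefficients must be spread out, so that the other components can absorb the change.

**Lemma 3.** *Fix $\tau<\tau(\gamma)$. W.h.p. there is $w\in\mathbb R^{r-1}$ with $\|w\|\le Cr^{-1/2}$ and $\|w\|_\infty\le Cr^{-7/12}$ such that $\theta=(-1-\tau/\sqrt r,\ w)$ satisfies*

$$\mathbf 1^T\theta=1,\qquad\|F^*\theta-f_c\mathbf 1\|_\infty\le1-c/\sqrt r .$$

*Proof.* Take $b=1$, choose $\tau_1\in(\tau,\tau(\gamma))$, and put $q=2\sqrt r+\tau$. For each set $S$ of at most $r^{0.3}$ coordinates, consider the system

$$y_S=0,\qquad\mathbf 1^Ty=q,\qquad W_Jy\le x-\tau_1\mathbf 1 .\tag{13}$$

*Step 1: all these systems have solutions of bounded norm.* Let

$$T=\big\{(\lambda,\omega):\ \|(\lambda,\omega)\|=1,\ \ \lambda\ge0,\ \ \langle\lambda,x-\tau_1\mathbf 1\rangle\le sq\omega\big\}.$$

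Let $u$ attain the minimum in $\Psi_1:=\Psi(\gamma,\tau_1)<1$. For $h\in T$, add the nonnegative quantity $u(sq\omega-\langle\lambda,x-\tau_1\mathbf 1\rangle)$ to $\langle\mathbf Z,h\rangle$. The Cauchy–Schwarz inequality gives

$$\langle\mathbf Z,h\rangle\le\Big(\sum_{i\in J}\big(Z_i+u(\tau_1-x_i)\big)_+^2+(Z_0+usq)^2\Big)^{1/2}.$$

By Equation (12), the right side has expectation at most $\sqrt{r\Psi_1+o(r)}$.

Let $\Phi^S$ be $\Phi$ with the rows in $S$ deleted. It has $(1-o(1))r$ rows, so $\mathcal E(T)\ge c\sqrt r$. There are $\exp(O(r^{0.3}\log r))$ choices of $S$. Lemma 1(a) shows that, w.h.p., $\|\Phi^Sh\|\ge c\sqrt r$ for all $S$ and all $h\in T$.

Suppose Equation (13) has no solution of norm at most $R$. Separating a compact convex set from a closed convex cone gives a unit vector $h=(\lambda,\omega)$, with $\lambda\ge0$, such that

$$\langle\lambda,W_Jy-x+\tau_1\mathbf 1\rangle-s\omega(\mathbf 1^Ty-q)>0\quad\text{whenever }y_S=0,\ \|y\|\le R .$$

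Minimizing over $y$ yields

$$Rs\|\Phi^Sh\|<sq\omega-\langle\lambda,x-\tau_1\mathbf 1\rangle\le sq+\|(\tau_1\mathbf 1-x)_+\|\le C\sqrt r .$$

In particular, $h\in T$, which is a contradiction for a large constant $R$. Hence the minimum-norm solution $y^S$ of Equation (13) exists and satisfies $\|y^S\|\le R$.

*Step 2: w.h.p., $\langle W_i,y^S\rangle\ge-\sqrt r$ for all $S$ and all $i\in J$.* This is clear when constraint $i$ is tight. Otherwise, by convexity, $y^S$ is also the minimum-norm solution of the system without constraint $i$. That solution is independent of $W_i$. By Hoeffding's inequality, the probability that it has norm at most $R$ and violates the claimed inequality is at most $e^{-r/(2R^2)}$. A union bound proves the claim.

*Step 3: spreading the coefficients.* Put $k=\lfloor r^{1/12}\rfloor$ and $S_1=\emptyset$. Obtain $S_{j+1}$ from $S_j$ by adding the coordinates where $|y^{S_j}|$ exceeds $r^{-1/12}$. Each step adds at most $R^2r^{1/6}$ coordinates, so $S_1,\dots,S_k$ are admissible for large $r$. Set

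$$y=\frac1k\sum_{j=1}^ky^{S_j}.$$

Each coordinate exceeds $r^{-1/12}$ in modulus in at most one summand. Therefore $\|y\|_\infty\le r^{-1/12}+R/k\le Cr^{-1/12}$. Averaging preserves the norm bound, the inequalities of Step 2, and Equation (13) with $S=\emptyset$.

*Step 4: the bounds.* Put $w=y/\sqrt r$. Then $\mathbf 1^T\theta=1$ and $\zeta=0$. For $i\in J$, we have $|U_{ib}|=1-o(1)$, so the first expression in Equation (11) lies between $-o(1)$ and $1-(\tau_1-\tau-o(1))/\sqrt r$.

The rows $W_i$ with $i\notin J$ are conditionally independent of $y$. W.h.p. they all satisfy $|\langle W_i,y\rangle|\le\frac12\log r$. For these rows $\log r<x_i\le\sqrt r$, so the expression again lies between $-o(1)$ and $1-c/\sqrt r$. □

We can now prove the three assertions of Theorem 3.

(P1) Use the notation in the proof of Theorem 1, with $\eta=0$, $\ell=0$, and $t=O(r^{-1/2})$. By Equation (2), $X$ has rank $r$. Every solution therefore has the same column and row spaces as the truth, and

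$$F=F^*A,\qquad G^T=(G^*)^TB,\qquad B^T=A^{-1}.$$

Suppose that $\sigma_a=-1$, and put $b=\pi(a)$. Write

$$(\theta_a)_b=-1-\tau/\sqrt r,\qquad(\varphi_a)_b=-1-\tau'/\sqrt r .$$

By Equation (7), $\tau$ and $\tau'$ are bounded, and the remaining parts of both vectors have norm $O(r^{-1/2})$. Thus $\langle\theta_a,\varphi_a\rangle=1$ gives $\tau+\tau'=O(r^{-1/2})$.

Fix $\tau_j>\tau(\gamma_j)$, for $j=1,2$, with $\tau_1+\tau_2=-3\varepsilon<0$. For large $r$, either $\tau\ge\tau_1+\varepsilon$ or $\tau'\ge\tau_2+\varepsilon$.

In the first case, $\tau|U_{ib}|\ge\tau_1$ for all $i\in J$. Equation (7) also bounds $\|y\|$ and $\zeta=\sqrt r\,z_a$ by a constant. Feasibility and Equation (11) now produce a pair $(y,\zeta)$ of the kind excluded by Lemma 2. The second case gives such a pair for $V$. A union bound over the $2r$ columns proves (P1).

(P2) Choose $\tau$ with $-\tau(\gamma_2)<\tau<\tau(\gamma_1)$. Apply Lemma 3 to $F^*$ with $\tau$, obtaining $w$, and to $(G^*)^T$ with $-\tau$, obtaining $v$. Split off the first true component as $X=fg^T+F_1G_1$, and set

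$$\theta_0=-1-\frac\tau{\sqrt r},\qquad\varphi_0=\frac{1-v^Tw}{\theta_0}=-1+\frac\tau{\sqrt r}+O(1/r).$$

The vectors $f'$ and $g'$ of Section 2.1 satisfy their bounds, because the margin $c/\sqrt r$ absorbs the $O(1/r)$ term. By Lemma 3 and Equation (2), $(f',g')$ is within $C/\sqrt r$ of the negative of $(f,g)$ in the distance of Definition 1.

Apply Proposition 2 to $(F_1,G_1)$ with $\delta=r^{-13/24}$. This is permitted because $\max(m,n)\delta^\alpha=O(r^{1-\alpha/24})$. Equation (3) gives

$$X=f'g'^T+\big(F_1M-\varphi_0^{-1}f\,v^TM\big)\big(M^{-1}G_1-M^{-1}w\,g'^T\big).$$

By Proposition 2(ii), the entries of $v^TM$ and $M^{-1}w$ are $O(r^{-7/12})=o(\delta)$. The remaining $r-1$ components are therefore feasible and entrywise within $4\delta$ of the truth. This proves (P2).

(P3) At $\tau=0$, the integral in Equation (9) equals $\Gamma u^{-\alpha}$, where

$$\Gamma=\frac{2\gamma p\,\mathbb EZ_+^{\alpha+2}}{(\alpha+1)(\alpha+2)} .$$

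The minimum of $4s^2u^2+\Gamma u^{-\alpha}$ increases strictly with $\Gamma$. It equals one exactly when $\Gamma=2u^\alpha/(\alpha+2)$ with $u^2=\alpha/(4s^2(\alpha+2))$, that is, when $\gamma=\gamma_*$. Hence $\tau(\gamma)$ has the sign of $\gamma_*-\gamma$. This proves (P3) and the theorem. □

## 4 A VARIATION WITHOUT UPPER BOUNDS

To measure what the upper bounds contribute, we keep the same data and impose only $F,G\ge0$. If a true lower bound is positive, mixtures are always possible. For example, when $f_l>0$, we can replace $f_1$ by $f_1-(f_l/f_u)f_2$ and $g_2$ by $g_2+(f_l/f_u)g_1$. We therefore take both lower bounds to be zero.

**Theorem 4 (Classical NMF).** *Assume (A1) and $f_l=g_l=0$. Consider nonnegative factorizations $X=FG$ of inner dimension $r$.*

*(P1) If $Cr\le m,n\le r^{1+\alpha}/\log^{8+\alpha}r$, then w.h.p. one of them has a feature that is entrywise within $o(1)$ of the sum of two distinct true features.*

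*(P2) If $\mathbb E\xi=0$ and $N\ge Cr^{1+\alpha}$, then with probability at least $1-Ce^{-r}$, each of them is $Cr(r/N)^{1/\alpha}$-correct after a positive rescaling of its components.*

By Equation (2), the feature in (P1) is at distance at least $c\sqrt m$ from every multiple of every true feature.

**Proof of Theorem 4.** (P1) Apply Proposition 2 with $\delta=(\log r)/r$. Apply Equation (3) to the resulting solution, with

$$\theta_0=\varphi_0=1,\qquad w=0,\qquad v=-e_1+\frac4{\mu_Gr}\mathbf 1 .$$

The column means of $G_1$ are $\mu_G+o(1)$, so every entry of $g'$ is at least $2-o(1)$. Moreover, $F_1-fv^T=F_1+fe_1^T+O(1/r)$ entrywise. This matrix is nonnegative because $F_1\ge\delta$. Its first column is the required feature.

(P2) Here $f_c=g_c=1$. Put $t=(r/N)^{1/\alpha}$, so that $rt$ is small. As before, $F=F^*A$ and $G^T=(G^*)^TB$ with $B^T=A^{-1}$. Rescale the components so that the columns of $A$ and $B$ satisfy $\|\theta_a\|=\|\varphi_a\|=\rho_a$. Since $\langle\theta_a,\varphi_a\rangle=1$, we have $\rho_a\ge1$.

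Put $\kappa_a=\mathbf 1^T\theta_a$ and $\kappa_a'=\mathbf 1^T\varphi_a$. Nonnegativity means $\kappa_a\ge\langle U_i,-\theta_a\rangle$ for every $i$. Proposition 1 gives

$$\kappa_a\ge(1-Ct)\rho_a+c\|\theta_a^\flat\|,\qquad\kappa'_a\ge(1-Ct)\rho_a+c\|\varphi_a^\flat\| .$$

On the other hand, $\sum_a\kappa_a\kappa_a'=\mathbf 1^TAB^T\mathbf 1=r$. Multiplying the two inequalities and summing over $a$ shows that

$$\sum_a\big(\rho_a^2-1+\|\theta_a^\flat\|+\|\varphi_a^\flat\|\big)\le Crt .$$

The same identity and the lower bounds $\kappa_a,\kappa_a'\ge1-Ct$ give $\kappa_a,\kappa_a'=1+O(rt)$. Since $B^TA=I$, there are a permutation $\pi$ and signs $\sigma_a$ with

$$\sum_a\big(\|\theta_a-\sigma_ae_{\pi(a)}\|+\|\varphi_a-\sigma_ae_{\pi(a)}\|\big)\le Crt .$$

Coordinate $\pi(a)$ of the identity $A\kappa'=\mathbf 1$ now reads $1=\sigma_a+O(rt)$. Hence every sign is positive. Finally,

$$f_a-f^*_{\pi(a)}=(\kappa_a-1)\mathbf 1+U(\theta_a-e_{\pi(a)})$$

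has norm at most $Crt\sqrt m$. The same argument applies to $g_a$. □

## 5 CASE STUDY: UNIFORM FACTORS

For uniform entries, $\alpha=p=1$, $s^2=1/3$, and $\mathbb EZ_+^3=\sqrt{2/\pi}$. Equation (10) gives

$$\gamma_*=\frac2{\sqrt{2/\pi}}\cdot\Big(\frac14\Big)^{1/2}=\sqrt{\frac\pi2},$$

whatever the two intervals are. Table 1 compares the two models for square data with factors uniform on $[0,1]$.

**Table 1.** Exact factorizations, w.h.p. as $r\to\infty$. Errors for classical NMF are measured after rescaling.

| Size | Factor-bounded NMF | Classical NMF |
|---|---|---|
| $Cr\le n\le r^{3/2}/\log^9r$ | negatives occur; error $O(r/n)$ up to negatives | mixtures occur |
| $n\sim\gamma r^{3/2}$, $\gamma<\sqrt{\pi/2}$ | negatives occur; error $O(r/n)$ up to negatives | mixtures occur |
| $n\sim\gamma r^{3/2}$, $\gamma>\sqrt{\pi/2}$ | all are $O(r/n)$-correct | mixtures occur |
| $Cr^{3/2}\le n\le r^2/\log^9r$ | all are $O(r/n)$-correct | mixtures occur |
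| $n\ge Cr^2$ | all are $O(r/n)$-correct | all are $O(r^2/n)$-correct |

## 6 CONCLUSION

For factors with independent entries that fill their intervals, factor bounds remove the ambiguity of NMF in two stages. At sizes proportional to the rank, they determine every component up to its negative and a small error. The negatives disappear at sizes of order $r^{1+\alpha/2}$, up to logarithms under (A1) and at an explicit sharp threshold under (A2). Nonnegativity alone needs at least the larger exponent $1+\alpha$.

These results describe the global minimizers when the rank and tight bounds are known. They do not show that a particular algorithm reaches one. The sharp constant for asymmetric laws and the case of dependent entries remain open.

## REFERENCES

[1] Dennis Amelunxen, Martin Lotz, Michael B. McCoy, and Joel A. Tropp. 2014. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference* 3, 3, 224–294.

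[2] David Donoho and Victoria Stodden. 2003. When does non-negative matrix factorization give a correct decomposition into parts? In *Advances in Neural Information Processing Systems 16*.

[3] Xiao Fu, Kejun Huang, and Nicholas D. Sidiropoulos. 2018. On identifiability of nonnegative matrix factorization. *IEEE Signal Processing Letters* 25, 3, 328–332.

[4] Elizabeth Gardner. 1988. The space of interactions in neural network models. *Journal of Physics A* 21, 1, 257–270.

[5] Nicolas Gillis and Róbert Rajkó. 2023. Partial identifiability for nonnegative matrix factorization. *SIAM Journal on Matrix Analysis and Applications* 44, 1, 27–52.

[6] Yehoram Gordon. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317. Springer, 84–106.

[7] John J. Hopfield. 1982. Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences* 79, 8, 2554–2558.

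[8] Jingzhou Hu and Kejun Huang. 2023. Identifiable bounded component analysis via minimum volume enclosing parallelotope. In *Proceedings of the IEEE International Conference on Acoustics, Speech and Signal Processing*.

[9] Kejun Huang, Nicholas D. Sidiropoulos, and Ananthram Swami. 2014. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Transactions on Signal Processing* 62, 1, 211–224.

[10] Vladimir Koltchinskii and Shahar Mendelson. 2015. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices* 2015, 23, 12991–13008.

[11] Robert Krone and Kaie Kubjas. 2021. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM Journal on Matrix Analysis and Applications* 42, 1, 134–164.

[12] Hans Laurberg, Mads Græsbøll Christensen, Mark D. Plumbley, Lars Kai Hansen, and Søren Holdt Jensen. 2008. Theorems on positive data: On the uniqueness of NMF. *Computational Intelligence and Neuroscience* 2008, 764206.

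[13] Daniel D. Lee and H. Sebastian Seung. 1999. Learning the parts of objects by non-negative matrix factorization. *Nature* 401, 788–791.

[14] Alexander E. Litvak, Alain Pajor, Mark Rudelson, and Nicole Tomczak-Jaegermann. 2005. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics* 195, 2, 491–523.

[15] Kai Liu, Xiangyu Li, Zhihui Zhu, Lodewijk Brand, and Hua Wang. 2021. Factor-bounded nonnegative matrix factorization. *ACM Transactions on Knowledge Discovery from Data* 15, 6, Article 111.

[16] Samet Oymak and Joel A. Tropp. 2018. Universality laws for randomized dimension reduction, with applications. *Information and Inference* 7, 3, 337–446. Theorem numbering follows arXiv:1511.09433.

[17] Gokcan Tatli and Alper T. Erdogan. 2021. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Transactions on Signal Processing* 69, 5431–5447.

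[18] Roman Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[19] Olivier Vu Thanh. 2024. *Low-Rank Matrix Factorizations with Volume-based Constraints and Regularizations*. Ph.D. thesis, Université de Mons. arXiv:2412.06380.

[20] Olivier Vu Thanh and Nicolas Gillis. 2023. Identifiability of polytopic matrix factorization. In *Proceedings of the European Signal Processing Conference*.

[21] Olivier Vu Thanh, Nicolas Gillis, and Fabian Lecron. 2023. Bounded simplex-structured matrix factorization: Algorithms, identifiability and applications. *IEEE Transactions on Signal Processing* 71. arXiv:2209.12638.
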